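# Distributed Strategy Selection: When Does the Outcome Depend on the Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents can approximately maximize a monotone submodular utility under individual budgets by running the continuous greedy algorithm with maximum consensus and then rounding locally. The known guarantees for this method bound the value of the result. This paper asks whether the selected strategies themselves become independent of the network as the number of rounds $T$ grows. The answer depends on the number $K$ of samples per gradient estimate. The law of the run becomes independent of the network for every utility if and only if $K\log T=o(T)$. Once $K$ exceeds a constant multiple of $T$, deleting links from the complete graph can raise the result from about $1-1/e$ of the optimum to the optimum. Such utilities form a null set: for almost every utility, the continuous greedy flow has a unique solution, made of finitely many straight pieces, and every network computes it as $T,K\to\infty$. Predicting the endpoint of the flow is nevertheless PSPACE-hard, even for coverage utilities. Two examples illustrate the results.

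## 1 Introduction

This paper concerns a team of agents that select strategies from private finite sets by exchanging messages over a network. Agent $i\in\mathcal A=\{1,\dots,N\}$ owns a set $\mathcal P_i$ and an integer budget $1\le\kappa_i\le|\mathcal P_i|$. The sets partition $\mathcal P=\{1,\dots,n\}$, and the agents have value-oracle access to a monotone submodular utility $f$. Their task is

$$\max\{f(\mathcal R):\ \mathcal R\subseteq\mathcal P,\ |\mathcal R\cap\mathcal P_i|\le\kappa_i\ \text{ for all } i\in\mathcal A\}.\tag{1}$$

The standard application is sensor placement, where a strategy is a site for one of the agent's sensors. We write $\kappa=\sum_i\kappa_i$, and $f^\star$ for the optimal value.

The sequential greedy algorithm attains the ratio $1/(1+c)$ for (1), where $c$ is the curvature of $f$ [2, 3]. Its result depends on the order of the agents and on what each of them observes [4, 5]. The continuous greedy algorithm follows a flow defined by the multilinear extension of $f$ and attains $\frac1c(1-e^{-c})$ [6, 7]. Robey et al. [8] distribute it by average consensus. Rezazadeh and Kia [1] use maximum consensus, sampled gradients and local Pipage rounding. With $T$ rounds and $K$ samples per estimate on a graph of diameter $d$, they obtain the ratio $\frac1c(1-e^{-c})-O(\kappa^2d/T)$ with probability at least $1-2Tn\,e^{-K/(8T^2)}$. Other methods that tolerate delays appear in [9, 10], and [11] surveys the area.

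Rezazadeh and Kia also report that the outcome of sequential greedy changes with its route through the graph, and they describe the outcome of their own algorithm as consistent. Their algorithm has no route, but it does have a graph. We ask whether it forgets that graph as $T\to\infty$. The agents' local vectors differ by only $O(1/T)$, which suggests that it does. On the other hand, the flow is discontinuous and the objective is not concave, so small differences may grow. To our knowledge, neither this question nor the uniqueness of solutions of the flow has been studied.

The closest results come from other areas. In strongly convex stochastic optimization, the asymptotic error of distributed methods can be independent of the network [12], but there the minimizer is unique. Swenson, Murray and Kar [13] prove that best-response dynamics in potential games generically have unique solutions from almost every initial condition. We borrow their idea that the flow cannot concentrate volume. In their setting the potential is linear in each player's own variables. Here the strategies of one agent interact, so the volume estimate rests on submodularity, and the initial condition is fixed at the origin. Fictitious play in potential games can take exponential time [14], and predicting the simplex method is PSPACE-complete [15].

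In this paper we answer the question for the unmodified algorithm of [1]. We determine exactly how slowly $K$ must grow for the run to forget the network on every instance. We show that in the regime analyzed in [1], the network can decide between the optimal value and nearly the worst value that the guarantee allows. We then prove that the flow is well posed for almost every utility, so that generically the outcome forgets the network for any choice of $K$. Finally, we show that the limiting outcome is PSPACE-hard to predict.

## 2 Preliminaries

### 2.1 Notation

The $p$th coordinate of a vector $x$ is $x_p$, the $p$th unit vector is $\mathbf e_p$, and $\mathbf 1_{\mathcal R}$ is the indicator vector of $\mathcal R$. For $x\in[0,1]^n$, the random set $\mathcal R_x$ contains each $p$ independently with probability $x_p$.

For laws $P,Q$ on a finite set, $\mathrm{TV}(P,Q)$ is their total variation distance and $\rho(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$ is their affinity. The affinity is multiplicative over product laws and does not decrease when one map is applied to both laws. It satisfies

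$$1-\rho\le \mathrm{TV}\le\sqrt{1-\rho^2}.\tag{2}$$

Its use for comparing long random sequences goes back to Kakutani [16].

### 2.2 Submodular Functions

A *utility* is a monotone submodular function with $f(\emptyset)=0$. In a *coverage* utility, each strategy covers some nonnegatively weighted sources, and $f(\mathcal R)$ is the total weight covered. The curvature is the least $c\ge0$ such that $f(\mathcal R\cup\{p\})-f(\mathcal R)\ge(1-c)f(\{p\})$ whenever $p\notin\mathcal R$.

The multilinear extension is $F(x)=\mathbb E f(\mathcal R_x)$. On $[0,1]^n$ it satisfies

$$0\le\partial_pF\le f^\star,\qquad -f^\star\le\partial_p\partial_qF\le0,\qquad\partial_p^2F=0.\tag{3}$$

In particular, it has the directional convexity on which Pipage rounding is based [6, 17]:

$$(\partial_q-\partial_p)^2F=-2\,\partial_p\partial_qF\ge0.\tag{4}$$

Let $\mathcal B=\{v\in[0,1]^n:\sum_{p\in\mathcal P_i}v_p=\kappa_i\text{ for all }i\}$. Let $\mu(x)=\max_{v\in\mathcal B}v\cdot\nabla F(x)$, and let $\mathcal V(x)$ be the set of maximizers. The *continuous greedy flow* is

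$$\dot x(s)\in\mathcal V(x(s))\ \text{ for almost every }s\in[0,1],\qquad x(0)=0,\tag{5}$$

where solutions are Lipschitz paths. Vondrák [7] proves that, on the convex hull of the feasible indicator vectors,

$$\mu(x)\ge f^\star-cF(x).\tag{6}$$

### 2.3 The Distributed Algorithm

We recall the algorithm of [1] and fix the choices that it leaves open. Agent $i$ keeps a vector $x^i(t)\in[0,1]^n$, with $x^i(0)=0$. In each round $t=0,\dots,T-1$ it does the following.

1. It draws $K$ independent samples $\mathcal R$ of $\mathcal R_{x^i(t)}$. For $p\in\mathcal P_i$, it estimates $\partial_pF(x^i(t))$ by the average of $f(\mathcal R\cup\{p\})-f(\mathcal R\setminus\{p\})=\partial_pF(\mathbf 1_{\mathcal R})$. The value $K=\infty$ stands for exact gradients.
2. It selects its $\kappa_i$ strategies with the largest estimates, breaking ties toward the smaller index, and adds $1/T$ to their coordinates.
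3. It sends its vector to its neighbors, and takes the coordinatewise maximum of its vector and those it receives.

Let $v(t)$ be the vertex of $\mathcal B$ that records all selections of round $t$. The sequence $(v(0),\dots,v(T-1))$ is the *run*. Put $\bar x(t)=\frac1T\sum_{0\le r<t}v(r)$.

Each agent knows its own block of $\bar x(T)$ and rounds it by visiting the pairs $p<q$ of its strategies in lexicographic order. For each pair, it takes the maximal segment of the cube through the current point in direction $\mathbf e_p-\mathbf e_q$. It then moves to a random endpoint of that segment, preserving the mean. The result is a feasible set $\bar{\mathcal R}$, the *outcome*. Conditionally on the run, $\mathbb E f(\bar{\mathcal R})\ge F(\bar x(T))$ by (4).

A *network* specifies which messages are delivered in each round. It has *latency* $d$ if every increment made in round $t$ reaches every agent, possibly through relays, by the start of round $t+d$. A connected graph has latency equal to its diameter. For a given network, $x^i(t)$ is a function of $v(0),\dots,v(t-1)$, and

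$$\bar x(t-d+1)\le x^i(t)\le\bar x(t).\tag{7}$$

## 3 Dependence of the Selected Strategies on the Network

Let $K=K(T)$. We call the algorithm *consistent* on an instance if, for any two networks of bounded latency, the total variation distance between the two laws of the outcome tends to zero as $T\to\infty$. We call it *strongly consistent* if this holds for the laws of the run. Strong consistency implies consistency, because rounding uses only the run.

### 3.1 A Threshold for the Number of Samples

An agent uses its local vector only to draw samples. With few samples it cannot distinguish a stale vector from a current one, even over the whole run. The next theorem makes this precise. Its proof, like the other proofs for this section, is in Appendix A.

**Theorem 3.1 (Few samples).** *For every instance, every finite $K$ and any two networks of latency $d$, the two laws of the run are at total variation distance at most*

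$$(d-1)\sqrt{\frac{NnK\,(4+\ln T)}{T}}.\tag{8}$$

The bound does not involve $f$. It is also compatible with a near-optimal guarantee in polynomial time.

**Corollary 3.1.** *Let $\varepsilon,\delta\in(0,1)$, $K=\lceil8\kappa^2\ln(2n)/\varepsilon^2\rceil$ and $T/(4+\ln T)\ge d^2NnK/\delta^2$. On every network of latency $d$,*

$$\mathbb Ef(\bar{\mathcal R})\ge\Big(\tfrac1c(1-e^{-c})-\varepsilon\Big)f^\star,$$

*and the law of $\bar{\mathcal R}$ is within total variation distance $\delta$ of its law on the complete graph.*

**Remark 3.1 (Message dropout).** Suppose each message on a fixed connected graph is lost independently with a fixed probability less than one. With probability $1-o(1)$, every link then delivers a message in every window of $O(\log T)$ rounds, so the latency is $O(\log T)$. By (8), if $K=o(T/\log^3T)$, the losses change the law of the run by $o(1)$. Robustness to dropout was proposed as future work in [1].

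More accurate gradients remove this protection.

**Theorem 3.2 (Many samples).** *For every $\varepsilon>0$ there are a coverage instance with unit budgets, a graph $\mathcal G$ of diameter two and a constant $C$ with the following property. If $T\ge C$ and $CT\le K\le\infty$, then each of these statements holds with probability at least $1-\varepsilon$:*

*(a) on $\mathcal G$, the outcome is optimal;*

*(b) on the complete graph, the outcome has value at most $(1-1/e+\varepsilon)f^\star$.*

The probability bound of [1] is informative only when $K>8T^2\ln(2Tn)$, which for large $T$ lies in the range of Theorem 3.2. The next result locates the transition, and shows that the logarithm in (8) is necessary.

**Theorem 3.3 (Threshold).** *The algorithm is strongly consistent on every instance if and only if $K\ln T/T\to0$.*

For the outcome alone, Theorems 3.1 and 3.2 determine the threshold only up to the factor $\ln T$.

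### 3.2 Generic Utilities

We call a utility *regular* if (5) has exactly one solution, and $[0,1]$ splits into finitely many intervals on each of which its velocity is a fixed vertex of $\mathcal B$. Two distinct strategies $p,q$ of the same agent are *twins* if $\partial_pF$ and $\partial_qF$ are the same polynomial.

For $\sigma\in(0,1)$ and $a\in(0,\sigma)^n$, let $f_a$ be the utility with multilinear extension

$$F_a(x)=F\big(a+(1-\sigma)x\big)-F(a).\tag{9}$$

Up to an additive constant, $f_a(\mathcal R)$ is the expected value of $f$ after each membership in $\mathcal R$ is flipped independently with a probability less than $\sigma$.

**Theorem 3.4 (Generic well-posedness).**

*(a) For every utility $f$ without twins and every $\sigma\in(0,1)$, the utility $f_a$ is regular for almost every $a\in(0,\sigma)^n$.*

*(b) Let $\mathcal S$ be a family of nonempty subsets of $\mathcal P$ that contains the singletons and every nonempty subset of each of its members. Among the utilities whose multilinear extension uses only the monomials $\prod_{p\in S}x_p$ with $S\in\mathcal S$, Lebesgue almost every one is regular.*

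When $\mathcal S$ consists of all nonempty sets, part (b) says that almost every utility is regular. It also applies to almost every weighting of a coverage utility that has, for each $S\in\mathcal S$, one source covered exactly by $S$. Indeed, these utilities form a cone of full dimension.

The mechanism is inequality (4). When an agent switches from $p$ to $q$, the switch can only increase the rate at which $q$ gains on $p$. The flow therefore crosses ties instead of sliding along them, and it never contracts volume.

**Corollary 3.2 (Generic consistency).** *Let $f$ be regular, with solution $x$. If $K\to\infty$ and $d/T\to0$, then $\bar x(T)\to x(1)$ in probability, and the law of $\bar{\mathcal R}$ converges to the law obtained by rounding $x(1)$. Moreover, the algorithm is consistent on $f$ for every sequence $K(T)$.*

**Remark 3.2 (Other matroids).** Theorem 3.4 holds for the base polytope of any matroid, with twins defined over all pairs of elements. The proof needs the structure of $\mathcal B$ only to pair elements in Lemma B.2. In general this pairing is supplied by Brualdi's theorem [18]: for bases $B,B'$ there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that every $B-p+\pi(p)$ is a base.

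### 3.3 Complexity of the Limit

The guarantee of the flow can be approached in polynomial time. Its endpoint is much harder to approximate.

**Theorem 3.5 (Hardness of prediction).** *From a quantified Boolean formula $\Phi$, one can construct in polynomial time a coverage instance with rational weights, and a strategy $p_*$, such that every solution of (5) satisfies*

$$x_{p_*}(1)\ge0.9\ \text{ if $\Phi$ is true},\qquad x_{p_*}(1)\le0.1\ \text{ if $\Phi$ is false}.$$

*Each agent has budget one and at most two strategies, and each source is covered by at most two strategies. Consequently, on any connected graph, it is PSPACE-hard to distinguish $\liminf\mathbb P[p_*\in\bar{\mathcal R}]\ge0.9$ from $\limsup\mathbb P[p_*\in\bar{\mathcal R}]\le0.1$, where $T,K\to\infty$.*

The same construction shows that the number of straight pieces can be exponential.

**Corollary 3.3.** *There are regular utilities on $n$ strategies whose solution has $2^{\Omega(n)}$ straight pieces.*

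## 4 Numerical Examples

Both examples are solved in closed form.

**A slower network with a better outcome.** Take $m\ge2$ agents with strategies $p_i<q_i$, and two more agents whose only strategies are $u$ and $w$. All budgets are one. Writing $H(y,z)=y+z-yz$, let

$$F(x)=1-\Big(1-\frac1m\sum_jx_{q_j}\Big)\prod_j\Big(1-\frac{x_{p_j}}m\Big)+\frac2{m^2}\sum_j\big[H(x_{p_j},x_u)+H(x_{q_j},x_w)\big].$$

This is a coverage utility. Each $H$ term is one source. For the remaining part, give equal weights summing to one to the points $(\omega_0,\dots,\omega_m)\in\{1,\dots,m\}^{m+1}$, and let $q_j$ cover $\{\omega_0=j\}$ and $p_j$ cover $\{\omega_j=1\}$. Differentiation gives

$$m^2(\partial_{q_i}F-\partial_{p_i}F)=Q_i\Big(\sum_jx_{q_j}-x_{p_i}\Big)+2(x_u-x_w),\tag{10}$$

where $Q_i=\prod_{j\ne i}(1-x_{p_j}/m)\in[1/e,1]$.

Suppose the gradients are exact. In round $0$ there is a tie, and each of the $m$ agents selects $p_i$. On the complete graph, (10) then equals $-Q_it/T\le-t/(eT)$ in every round $t\ge1$, by induction. The agents keep selecting $p_i$, and the outcome has value $1-(1-1/m)^m+4/m$.

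Now form $\mathcal G$ by deleting every link of the owner of $w$ except its link to the owner of $u$. For $t\ge1$, each of the $m$ agents sees $x_u-x_w=1/T$. By induction they select $q_i$ in every such round, because (10) equals

$$\frac{Q_i\,(m(t-1)-1)+2}{T}\ge\frac t{eT}.$$

With probability at least $1-m/T$, rounding returns every $q_i$, which gives the optimal value $1+4/m$. For $m=100$, the value is about $0.674$ on the complete graph and $1.04$ on $\mathcal G$.

**Shared sites.** The first example has tuned weights. No tuning is needed when agents have overlapping lists of sites, as they do in the example of [1].

Take three sites $b_0,b_1,b_2$. A source of weight $\alpha$ is covered from $b_0$ and $b_1$, one of weight $\beta$ from $b_1$ only, and one of weight $\gamma$ from $b_2$ only. Agent 0 must use $b_0$. Agents 1 and 2 each place one sensor at $b_1$ or $b_2$. The graph is the path $0-1-2$, and $K/(T^2\ln T)\to\infty$.

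Put $s=t/T$. Suppose agent 1 or 2 records mass $s'$ for agent 0, and mass $z$ on $b_2$ for the other agent. Its derivatives are $(1-s+z)\,\omega(s')$ for $b_1$ and $\gamma(1-z)$ for $b_2$, where $\omega(s')=\beta+\alpha(1-s')$. So it prefers $b_2$ exactly when

$$z<\zeta(s,s'):=\frac{\gamma-(1-s)\,\omega(s')}{\gamma+\omega(s')}.$$

Take $\alpha=\beta=1$ and $\gamma=3/4$. Then $\zeta(s,s)$ vanishes at $s=1/2$ and has slope $1-9/(11-4s)^2\in(0,1)$. Also $\partial_{s'}\zeta>0$. At $s=1/2$, the slope is $8/9$ and $\partial_{s'}\zeta=2/9$.

Let $n_i$ count the earlier selections of $b_2$ by agent $i$, and let $\vartheta=T\zeta(s,s)$. By Hoeffding's inequality, with probability $1-o(1)$ all estimates are accurate to $o(1/T)$. Agent 1 then selects $b_2$ exactly when $n_2<\vartheta+o(1)$. Agent 2 sees $s'=s-1/T$, and selects $b_2$ exactly when $n_1<\vartheta-\partial_{s'}\zeta+o(1)$.

Agent 1 first selects $b_2$ within $O(1)$ rounds of $T/2$, and agent 2 does not do so earlier. While both select $b_2$, the difference $\vartheta-n_1=\vartheta-n_2$ falls by $1/9+o(1)$ per round. Since $1/9<2/9$, within $O(1)$ rounds there is a round in which agent 1 selects $b_2$ and agent 2 selects $b_1$. From then on, $n_2$ is fixed and $n_1$ grows by one per round, while both thresholds grow by amounts bounded away from 0 and 1. Hence neither agent changes its selection again.

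In the limit, agent 1 is placed at $b_2$ with probability $1/2$, and agent 2 with probability zero. On the path $0-2-1$ the roles are exchanged. The argument used only strict inequalities, so the algorithm is inconsistent for an open set of weights $(\alpha,\beta,\gamma)$. Shared sites can therefore place an instance in the exceptional set of Theorem 3.4. Theorem 3.1 still applies to such instances when $K$ is small.

## 5 Conclusion

We studied whether distributed continuous greedy selects the same strategies on different networks. Asymptotically it does so for every utility when $K\log T=o(T)$, and for almost every utility whatever the value of $K$. With accurate gradients and an exceptional utility, the network can move the value across essentially the whole range between $1-1/e$ of the optimum and the optimum. The underlying flow is generically well posed, but its endpoint is PSPACE-hard to predict. Two questions remain open: whether $K=o(T)$ suffices for consistency of the outcome alone, and whether adding a small random modular function makes every utility regular.

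## Appendix A: Proof of the Results in Section 3

**Proof of Theorem 3.1.** Given $v(0),\dots,v(t-1)$, let $\rho_t$ be the affinity between the conditional laws of $v(t)$ on the two networks. Let $A_t$ be the affinity between the conditional laws of $(v(t),\dots,v(T-1))$, with $A_T=1$. Summing over the values of $v(t)$ gives $A_t\ge\rho_t\min_{v(t)}A_{t+1}$. Therefore

$$A_0\ge\min\prod_{t<T}\rho_t,\tag{11}$$

where the minimum is over all sequences of vertices of $\mathcal B$.

Fix such a sequence, and let $x^i(t)$ and $\hat x^i(t)$ be the local vectors that it produces on the two networks. Put $\theta(z)=\arcsin\sqrt z$. Bernoulli laws with means $z$ and $z'$ have affinity $\cos(\theta(z)-\theta(z'))$. The vertex $v(t)$ is the same function of the samples on both networks, and the samples consist of independent Bernoulli variables. Hence, with $\Delta_{t,i,p}=\theta(x^i_p(t))-\theta(\hat x^i_p(t))$,

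$$\prod_t\rho_t\ge\prod_{t,i,p}\cos^K\Delta_{t,i,p}\ge1-\frac K2\sum_{t,i,p}\Delta_{t,i,p}^2.\tag{12}$$

Fix $i$ and $p$, and let $\delta_r=\theta(\bar x_p(r+1))-\theta(\bar x_p(r))$. By (7), $|\Delta_{t,i,p}|\le\sum_{r=t-d+1}^{t-1}\delta_r$. The coordinate $\bar x_p$ makes each step from $(k-1)/T$ to $k/T$ at most once. The Cauchy–Schwarz inequality thus gives

$$\sum_t\Delta_{t,i,p}^2\le(d-1)^2\sum_r\delta_r^2\le(d-1)^2\sum_{k=1}^T\Big(\theta\big(\tfrac kT\big)-\theta\big(\tfrac{k-1}T\big)\Big)^2.$$

We have $\theta'(z)\le\frac1{2\sqrt z}+\frac1{2\sqrt{1-z}}$. So the $k$th difference is at most $(h_k+h_{T+1-k})/\sqrt T$, where $h_k=\sqrt k-\sqrt{k-1}$. Now $h_1=1$, and $h_k^2\le\int_{k-1}^k\frac{dz}{4z}$ for $k\ge2$. The last sum is therefore at most $\frac4T\sum_kh_k^2\le(4+\ln T)/T$.

By (11) and (12), $2(1-A_0)\le(d-1)^2NnK(4+\ln T)/T$. Finally, (2) gives $\mathrm{TV}\le\sqrt{2(1-A_0)}$. ∎

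**Proof of Corollary 3.1.** The assumptions imply $\kappa^2d/T\le\varepsilon/2$ and $\kappa\sqrt{2\ln(2n)/K}\le\varepsilon/2$. Lemma B.1(a),(b) and the rounding guarantee give the first claim. Theorem 3.1 gives the second. ∎

**Proof of Theorem 3.2.** Use the first example of Section 4, with $m$ so large that the ratio of its two values is at most $1-1/e+\varepsilon$. We show that on either graph the sampled run is likely to equal the exact run.

In round $0$ all samples are empty, so the estimates are exact. Suppose the runs agree before round $t\ge1$. A single-sample estimate of (10) is its right side evaluated at $\mathbf 1_{\mathcal R}$. This variable has absolute value at most $m+2$. It vanishes unless $\mathcal R\neq\emptyset$, an event of probability at most $(m+2)t/T$. Its variance is therefore at most $(m+2)^3t/T$, while its mean has absolute value at least $t/(eT)$.

By Bernstein's inequality, the average of $K$ samples fails to have the sign of the mean with probability at most $e^{-\eta Kt/T}$, where $\eta>0$ depends only on $m$. Summing over agents and rounds, the runs differ with probability at most $m/(e^{\eta K/T}-1)$. Rounding on $\mathcal G$ adds a failure probability of at most $m/T$. The total is below $\varepsilon$ when $C$ is large. ∎

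**Proof of Theorem 3.3.** Sufficiency follows from Theorem 3.1. For necessity, pass to a subsequence on which $K\ln T/T$ is bounded away from zero, and on which either $K/T\to\infty$ or $K\le CT$ for a constant $C$. Theorem 3.2 settles the first case.

In the second case, take three agents with unit budgets and strategy sets $\{p,q\}$, $\{u\}$ and $\{w\}$, where $p<q$. One unit source is covered by $p$ and $w$, and another by $q$ and $u$. The first agent selects $p$ exactly when $W\le U$, where $U$ and $W$ count its samples that contain $u$ and $w$. Its selections in different rounds are independent.

Compare the triangle with the path whose middle agent owns $u$. In round $t\ge1$, both give $U\sim\mathrm{Bin}(K,t/T)$. Independently, $W\sim\mathrm{Bin}(K,y)$, with $y=t/T$ on the triangle and $y=(t-1)/T$ on the path. Differentiating the binomial distribution function in $y$, we find that the two probabilities of selecting $p$ differ by

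$$\Delta_t=K\int_{(t-1)/T}^{t/T}\mathbb P[\mathrm{Bin}(K-1,y)=U]\,dy.$$

Let $C'T/K\le t\le T/2$, where $C'\ge2C$ is a large constant. The two independent binomial variables in the integrand have means within $C+1$ of each other, and variances between $Kt/(8T)$ and $Kt/T$. By the local de Moivre–Laplace theorem, a binomial variable with large variance $\varsigma^2$ gives mass $\Omega(1/\varsigma)$ to every integer within $\varsigma$ of its mean. The integrand is therefore $\Omega(\sqrt{T/(Kt)})$, and $\Delta_t^2=\Omega(K/(Tt))$.

It follows that $\sum_t\Delta_t^2=\Omega\big(\frac KT(\ln K-O(1))\big)$. This is bounded away from zero, because $\ln K\sim\ln T$ on our subsequence. By (2), the affinity of the two runs is at most $\prod_t(1-\Delta_t^2)^{1/2}\le\exp(-\frac12\sum_t\Delta_t^2)$. By (2) again, their distance does not tend to zero. ∎

**Proof of Theorem 3.4.** (a) Put $\tau=1-\sigma$ and $\Omega=(0,\sigma)^n$. A path $x$ solves (5) for $f_a$ if and only if $z(s)=a+\tau x(s/\tau)$ solves $\dot z\in\mathcal V(z)$ on $[0,\tau]$ with $z(0)=a$. Such a path $z$ stays in the open cube.

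*The tie set.* For distinct strategies $p,q$ of the same agent, let $g_{pq}=\partial_qF-\partial_pF$. These polynomials are nonzero and multilinear, so none has a repeated factor. Let $\Pi$ be the product of all their irreducible factors, each taken once up to scaling. Define

$$\mathcal T=\{z\in(0,1)^n:\Pi(z)=0\},\qquad\mathcal Z=\{z\in\mathcal T:\nabla\Pi(z)=0\},\qquad\Sigma=\mathcal T\setminus\mathcal Z.$$

Since $\Pi$ is squarefree, $\mathcal Z$ is a semialgebraic set of dimension at most $n-2$. The set $\Sigma$ is a smooth hypersurface. Its area is finite, because almost every line parallel to a coordinate axis meets it at most $\deg\Pi$ times.

Outside $\mathcal T$, the set $\mathcal V(z)$ is a single vertex and is locally constant. At a point $y\in\Sigma$, exactly one irreducible factor vanishes. Hence:

$$\text{if } g_{pq}(y)=0,\text{ then near } y,\ g_{pq}\text{ is }\Pi\text{ times a smooth nonvanishing function.}\tag{13}$$

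*Crossings.* Suppose a straight piece of a solution, lying outside $\mathcal T$, reaches $y\in\Sigma$ transversally with velocity $v^-$. We call this a *clean crossing*. Orient the unit normal $\nu$ so that $\nu\cdot v^->0$.

By Lemma B.2, every $v\in\mathcal V(y)$ has $\nu\cdot v\ge\nu\cdot v^->0$. Also $\mathcal V(z)\subseteq\mathcal V(y)$ for $z$ near $y$. Thus $\Pi$ is strictly monotone along every solution near $y$, always in the same direction. Every solution through $y$ enters the opposite side at once and continues with the velocity $v^+$ of that side. In particular, the side from which a clean crossing arrives is determined by $y$.

Consequently, from $a\in\Omega\setminus\mathcal T$ the solution is unique and has finitely many straight pieces, unless one of the following happens before time $\tau$:

- (i) after finitely many clean crossings, it meets $\mathcal Z$ or meets $\Sigma$ tangentially;
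- (ii) it makes infinitely many consecutive clean crossings.

*Jacobians.* Let $\Omega_k$ be the set of $a\in\Omega\setminus\mathcal T$ whose solution visits $\mathcal T$ at least $k$ times before $\tau$, with the first $k$ visits clean. Let the $k$th visit occur at the point $y_k$ and time $s_k$, with normal $\nu_k$ and velocities $v_k^\pm$. By the implicit function theorem, $\Omega_k$ is open, the velocities are locally constant on it, and the map

$$\Psi_k(a)=(y_k,s_k)\in\Sigma\times(0,\tau)$$

is smooth.

For a vertex $v$, let $E_v(y,s)=y-sv$. On $\Sigma\times\mathbb R$, its absolute Jacobian is $|\nu(y)\cdot v|$. Put $\phi_0(a)=a$ and $\phi_k=E_{v_k^+}\circ\Psi_k$. The piece that follows the $k$th crossing is then $s\mapsto\phi_k(a)+sv_k^+$. The preceding piece also passes through $y_k$ at time $s_k$, so $\phi_{k-1}=E_{v_k^-}\circ\Psi_k$. Writing $J$ for the absolute Jacobian, we obtain by induction

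$$J\phi_k=\frac{\nu_k\cdot v_k^+}{\nu_k\cdot v_k^-}\,J\phi_{k-1}\ge1,\qquad J\Psi_k=\frac{J\phi_{k-1}}{\nu_k\cdot v_k^-}\ge\frac1{\sqrt\kappa}.\tag{14}$$

*Case (i) is null.* Suppose it occurs after $k$ crossings. Then for some vertex $v$, the point $\phi_k(a)$ lies in $E_v(\mathcal Z\times\mathbb R)$ or is a critical value of $E_v$ on $\Sigma\times\mathbb R$. The first set has dimension at most $n-1$, and the second is null by Sard's theorem. By (14), $\phi_k$ is a local diffeomorphism, so the preimages of these sets are null. There are countably many pairs $(k,v)$.

*Case (ii) is null.* The point of a clean crossing determines the incoming velocity. From its point and time we can therefore retrace the solution to the previous crossing, and so on back to time zero. Hence the maps $\Psi_k$ are injective and have disjoint images. By (14) and a change of variables,

$$\sum_{k\ge1}\operatorname{vol}(\Omega_k)\le\sqrt\kappa\,\operatorname{area}(\Sigma)<\infty.$$

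So $\bigcap_k\Omega_k$ is null. This proves (a).

(b) Let $\mathcal L$ be the span of the allowed monomials, and let $\mathcal C\subset\mathcal L$ be the closed convex cone of utilities.

The regular utilities form a Borel set. To see this, note that the functional $D$ of Lemma B.1 is jointly continuous in the utility and the path, and that the space of paths is compact. So for each $k$, having two solutions at distance at least $1/k$ is a closed condition. The same is true of having a solution with at most $k$ straight pieces whose velocities are vertices.

Twins satisfy $f(\{p\})=f(\{q\})$, so utilities with twins form a null set. By (a) and Fubini's theorem, for each $\sigma$ there is $a\in(0,\sigma)^n$ such that $F_a$ is regular for almost every $F\in\mathcal C$. The map $L_\sigma:F\mapsto F_a$ is a linear automorphism of $\mathcal L$, since it is triangular in the monomial basis with diagonal entries $(1-\sigma)^{|S|}$. Thus almost every element of $L_\sigma\mathcal C$ is regular.

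As $\sigma\to0$, the map $L_\sigma$ tends to the identity. The sets $L_{1/k}\mathcal C$, $k\ge2$, therefore cover the interior of $\mathcal C$. The boundary of $\mathcal C$ is null. ∎

**Proof of Corollary 3.2.** Convergence of $\bar x(T)$ follows from Lemma B.1(c).

Let $\varphi$ be continuous on the cube. Its expectation after one rounding step from $z$ is the linear interpolation of $\varphi$ between the endpoints of the segment through $z$. This is continuous in $z$. Composing the finitely many steps shows that the law of the outcome is continuous in $\bar x(T)\in\mathcal B$, which proves convergence of that law.

For the last claim, every subsequence of $K(T)$ has a further subsequence that is bounded or tends to infinity. Theorem 3.1 applies in the first case, and the convergence just proved applies in the second. ∎

**Proof of Theorem 3.5.** Apply Lemma B.3 to the relay system of Lemma B.4, and let $p_*=p_M$. Then $x_{p_*}(1)$ is within $1/(4L)<0.05$ of $y_M(L)/L$. The latter is at least $0.95$ if $\Phi$ is true, and zero otherwise.

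Rounding preserves means, so $\mathbb P[p_*\in\bar{\mathcal R}]=\mathbb E\,\bar x_{p_*}(T)$. The last claim follows from Lemma B.1(c) and the PSPACE-completeness of quantified Boolean formulas [19]. ∎

**Proof of Corollary 3.3.** In Lemma B.4, take a formula with $m$ variables and one clause, so that $n=O(m)$. The clock $\xi_0$ has $4^m$ calls. In each call, the relay $j$ with input $\xi_0-1$ is on for ten time units and then off for at least one.

By Theorem 3.4(b), regular utilities are dense. So some regular utility satisfies the conclusion of Lemma B.3. Its solution tracks this relay to within $1/4$, and must therefore use both $p_j$ and $q_j$ during every call. ∎

## Appendix B: Auxiliary Results

Let $\mathcal X$ be the set of paths $x:[0,1]\to\mathbb R^n$ with $x(0)=0$ and $x(s')-x(s)\in(s'-s)\mathcal B$ for all $s<s'$. It is compact in the uniform norm. Define

$$D(x)=\int_0^1\mu(x(s))\,ds-F(x(1))=\int_0^1\big(\mu(x)-\dot x\cdot\nabla F(x)\big)\,ds.$$

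The first expression shows that $D$ is continuous. The second shows that $D\ge0$, with equality exactly at the solutions of (5). Let $X_T\in\mathcal X$ be the linear interpolation of $X_T(t/T)=\bar x(t)$. Parts (a) and (b) of the next lemma follow the standard analysis in [1, 7].

**Lemma B.1 (Approximate solutions).**

*(a) Every $x\in\mathcal X$ satisfies $F(x(1))\ge\frac1c(1-e^{-c})f^\star-D(x)$.*

*(b) On a network of latency $d$, $\ \mathbb E D(X_T)\le\big(\kappa^2d/T+\kappa\sqrt{2\ln(2n)/K}\big)f^\star$.*

*(c) The flow (5) has a solution. If $K\to\infty$ and $d/T\to0$, the distance from $X_T$ to the set of solutions tends to zero in probability.*

**Proof.** (a) Let $\delta(s)\ge0$ be the integrand in the second expression for $D$. By (6), $\frac d{ds}F(x)\ge f^\star-cF(x)-\delta(s)$. Multiply by $e^{c(s-1)}\le1$ and integrate.

(b) Let $\epsilon_t$ be the largest absolute error among the $n$ estimates of round $t$. By (3) and Hoeffding's lemma, each error is conditionally sub-Gaussian with variance parameter $(f^\star)^2/(4K)$. Hence $\mathbb E\epsilon_t\le f^\star\sqrt{\ln(2n)/(2K)}$.

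For $s\in[t/T,(t+1)/T]$, inequalities (3) and (7) give

$$0\le\partial_pF(x^i(t))-\partial_pF(X_T(s))\le\kappa df^\star/T.$$

The vertex $v(t)$ maximizes the estimated linear function over $\mathcal B$. Therefore

$$\mu(X_T(s))-v(t)\cdot\nabla F(X_T(s))\le2\kappa\epsilon_t+\kappa^2df^\star/T.$$

Integrate and take expectations.

(c) By (b) and compactness, the minimum of $D$ is zero. For each $r>0$, the functional $D$ is bounded away from zero on the compact set of paths at distance at least $r$ from all solutions. Apply Markov's inequality to (b). ∎

**Lemma B.2 (Velocities at a tie).** *In the notation of the proof of Theorem 3.4, let $y\in\Sigma$. Let $v^-$ be the velocity on one side of $\Sigma$ near $y$, and let $\nu$ be the unit normal pointing to the other side. Then $\nu\cdot v\ge\nu\cdot v^-$ for every $v\in\mathcal V(y)$.*

**Proof.** It suffices to treat a vertex $v$. Write $v-v^-$ as a sum of vectors $\mathbf e_q-\mathbf e_p$, where $p$ and $q$ belong to the same agent and $v^-$ selects $p$ but not $q$.

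Each corresponding $g_{pq}$ is negative on the side of $v^-$, so $g_{pq}(y)\le0$. The sum of these numbers is $(v-v^-)\cdot\nabla F(y)\ge0$, so each is zero. By (13), $\nabla g_{pq}(y)=\lambda_{pq}\nu$ with $\lambda_{pq}>0$. By (4),

$$\lambda_{pq}\,\nu\cdot(\mathbf e_q-\mathbf e_p)=(\partial_q-\partial_p)^2F(y)\ge0.$$

Divide by $\lambda_{pq}$ and sum over the pairs. ∎

A *relay system* on $[0,L]$, with $L$ a positive integer, consists of $y_0(t)=t$ and the functions

$$z_j=\beta_j+\sum_{i<j}A_{ji}y_i,\qquad y_j(t)=\int_0^t\mathbf 1[z_j(t')>0]\,dt',\qquad j=1,\dots,M,$$

with integer coefficients. We call $z_j$ the *input* of relay $j$ and $y_j$ its *output*. The system is *integral* if the inputs vanish only at integer times.

**Lemma B.3 (Simulating relays).** *From an integral relay system, given in binary, one can construct in polynomial time a coverage instance with unit budgets and strategy sets $\{p_0\},\{p_1,q_1\},\dots,\{p_M,q_M\}$, in which each source is covered by at most two strategies. Every solution of (5) satisfies*

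$$|L\,x_{p_j}(t/L)-y_j(t)|\le1/4\quad\text{for all }j\text{ and all }t\in[0,L].$$

*The same bound holds for every utility sufficiently close to the constructed one.*

**Proof.** By induction, all inputs and outputs are affine between consecutive integers and take integer values at integers. An input has no zero inside such an interval. Therefore, for $\delta>0$,

$$\operatorname{meas}\{t\in[0,L]:|z_j(t)|\le\delta\}\le L\delta.\tag{15}$$

Put $\Lambda=1+\sum_{i<j}|A_{ji}|$ and $\lambda=1/\big(4L(1+L\Lambda)^M\big)$. For each $i<j$, create a source of weight $\lambda^j|A_{ji}|$. It is covered by $\{p_i,q_j\}$ if $A_{ji}>0$, and by $\{p_i,p_j\}$ otherwise. Then give $p_j$ or $q_j$ a private source whose weight makes $(\partial_{p_j}F-\partial_{q_j}F)(0)=\lambda^j\beta_j/L$. All weights have polynomially many bits.

Let $x$ be a solution and put $\tilde y_j(t)=Lx_{p_j}(t/L)$, so that $\tilde y_0=y_0$. Along the solution,

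$$L\lambda^{-j}(\partial_{p_j}F-\partial_{q_j}F)=\beta_j+\sum_{i<j}A_{ji}\tilde y_i+r_j.$$

The remainder $r_j$ comes from the sources created for later relays, and $|r_j|\le\lambda L(\Lambda-1)$. For every sufficiently close utility we still have $|r_j|\le\lambda L\Lambda$, and this is the only bound we use.

Let $\epsilon_j=\max_{i\le j}\|\tilde y_i-y_i\|_\infty$. The right side above is within $\Lambda(\epsilon_{j-1}+\lambda L)$ of $z_j$. Wherever it has the same strict sign as $z_j$, (5) forces $\dot{\tilde y}_j=\dot y_j$ almost everywhere. Elsewhere both derivatives lie in $[0,1]$. By (15),

$$\epsilon_j+\lambda L\le(1+L\Lambda)(\epsilon_{j-1}+\lambda L).$$

Since $\epsilon_0=0$, we get $\epsilon_M\le\lambda L(1+L\Lambda)^M=1/4$. ∎

The last construction clears its registers by repeating a computation with the opposite sign, in the manner of Bennett's uncomputation [20].

**Lemma B.4 (Evaluating formulas).** *From a quantified Boolean formula $\Phi$, one can construct in polynomial time an integral relay system with $L\ge40$ such that $y_M(L)\ge0.95L$ if $\Phi$ is true, and $y_M(L)=0$ otherwise.*

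**Proof.** We may assume that $\Phi=\forall u_m\exists u_{m-1}\cdots\forall u_1\,\varphi$, with $m$ odd and $\varphi$ in conjunctive normal form. Variables take the values $\pm1$, and $1$ means true.

Let $V_0(u_1,\dots,u_m)$ be the number of violated clauses. For $k\ge1$, let $V_k(u_{k+1},\dots,u_m)$ be $1$ if $V_{k-1}=0$ for both values of $u_k$, and $0$ otherwise. Then $V_1$ is the truth value of $\forall u_1\varphi$, and $V_{k+2}$ is that of $\forall u_{k+2}\exists u_{k+1}(V_k=1)$ for $k\ge1$. So $V_m$ is the truth value of $\Phi$.

*Clocks.* A *signal* is an integer affine combination of outputs already constructed. An *$\ell$-clock* is a signal $\xi$ that is nonpositive except on some nonoverlapping intervals $[r,r+2\ell]$ with integer $r$. On these intervals, its *calls*, it rises from $0$ to $\ell$ and returns at unit speed. We call this shape a tent of height $\ell$.

Let $h$ be a continuous piecewise linear *profile* with integer slopes and breakpoints that vanishes outside $[1,\ell-1]$. Write $h(r)=\sum_b\alpha_b\max(r-b,0)$, where $b$ ranges over the breakpoints. Add one relay with input $\xi-b$ for each $b$. These inputs vanish only at integer times.

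Combining their outputs with the coefficients $\alpha_b$ gives the signal $\int_0^th'(\xi)\,dt'$. It equals $h(\xi)$ during the rise of a call, $-h(\xi)$ during the fall, and zero outside the calls.

*Scheduling.* Put $\ell_0=6$, $\ell_k=8\ell_{k-1}+14$ and $L=40\ell_m$. The first relay has input $t-\ell_m$, so $\xi_m=t-2y_1$ is an $\ell_m$-clock with one call. Put $\chi_m=1$.

For $k=m,\dots,1$, split $[1,\ell_k-1]$ into five consecutive slots. The middle slot has length $4$, and the other four have length $2\ell_{k-1}+2$. From $\xi_k$, generate signals $u_k,\chi_{k-1},\xi_{k-1},\pi_k$ with the following profiles, which vanish wherever they are not specified.

- In the four long slots, the pair $(u_k,\chi_{k-1})$ moves in one time unit from zero to $(1,1)$, $(-1,1)$, $(1,-1)$ and $(-1,-1)$, respectively. It stays there while $\xi_{k-1}$ traces a tent of height $\ell_{k-1}$, and then returns to zero in one unit.
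- In the middle slot, $\pi_k$ traces a tent of height $2$.

From $\xi_0$, generate only $\pi_0$, whose profile is a tent on $[1,5]$.

The profiles of $\xi_{k-1}$ and $\pi_k$ are nonnegative, so these signals are nonpositive while $\xi_k$ falls. Hence $\xi_{k-1}$ is an $\ell_{k-1}$-clock with exactly four calls inside each call of $\xi_k$. Likewise, $\pi_k\le0$ except for one tent in each call of $\xi_k$. All the signals $u_k$ and $\chi_k$ stay in $[-1,1]$. During a call of $\xi_k$, the signals $\chi_k,u_{k+1},\dots,u_m$ are constant with values $\pm1$.

*Evaluation.* At level $0$, for each clause $C$ and each sign $\varsigma\in\{-1,1\}$, add a relay with input

$$\pi_0-1-\Big[(1-\varsigma\chi_0)+\sum_{l\in C}(1+l)\Big],$$

where a literal $l$ stands for the signal $\pm u_j$. At levels $k=1,\dots,m$, in this order, add for each $\varsigma$ a relay with input

$$\pi_k-1-\big[(1-\varsigma\chi_k)+W_{k-1}\big].$$

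Here $W_k$ is the sum of the outputs of the level-$k$ relays, each multiplied by its sign $\varsigma$.

We claim that $W_k$ is constant outside the calls of $\xi_k$, and changes monotonically by $2\chi_kV_k$ during each call.

First consider a bracket that is always nonnegative and is a constant even integer during each tent of $\pi_k$. If it is zero during a tent, the relay is on there for exactly two time units, and its input vanishes only at two integer times. During other tents, and outside the tents, the input is at most $-1$.

At level $0$ the brackets have these properties. During a call, a bracket vanishes exactly when $\varsigma=\chi_0$ and $C$ is violated. This proves the claim for $k=0$.

Assume the claim for $k-1$. During each call of $\xi_k$, the signal $W_{k-1}$ rises from zero to

$$2V_{k-1}(1,u_{k+1},\dots,u_m)+2V_{k-1}(-1,u_{k+1},\dots,u_m).$$

It keeps this value through the middle slot, and decreases back to zero in the last two slots. The level-$k$ brackets therefore have the required properties. During the tent, a bracket vanishes exactly when $\varsigma=\chi_k$ and $V_k=1$. This proves the claim.

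Finally, add relay $M$ with input $W_m-1$. If $\Phi$ is false, this input is always $-1$. If $\Phi$ is true, it vanishes once, at an integer time before $2\ell_m$, and is positive afterwards. Then $y_M(L)\ge L-2\ell_m=0.95L$.

Each profile has a bounded number of breakpoints. The number of relays is therefore linear in $m$ and the number of clauses, and all coefficients have polynomially many bits. ∎

## References

[1] N. Rezazadeh and S. S. Kia. Distributed strategy selection: A submodular set function maximization approach. arXiv:2107.14371, 2021.

[2] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.

[3] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics* 7, 1984.

[4] B. Gharesifard and S. L. Smith. Distributed submodular maximization with limited information. arXiv:1706.04082, 2017.

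[5] D. Grimsman, M. S. Ali, J. P. Hespanha and J. R. Marden. The impact of information in greedy submodular maximization. arXiv:1807.10639, 2018.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40, 2011.

[7] J. Vondrák. Submodularity and curvature: The optimal algorithm. *RIMS Kôkyûroku Bessatsu* B23, 2010.

[8] A. Robey, A. Adibi, B. Schlotfeldt, G. J. Pappas and H. Hassani. Optimal algorithms for submodular maximization with distributed constraints. arXiv:1909.13676, 2019.

[9] B. Du, K. Qian, C. Claudel and D. Sun. Jacobi-style iteration for distributed submodular maximization. arXiv:2010.14082, 2020.

[10] Z. Xu and V. Tzoumas. Distributed online submodular maximization under communication delays: A simultaneous decision-making approach. arXiv:2603.27803, 2026.

[11] S. Dutta, B. Gharesifard and S. L. Smith. Submodular optimization with applications to decision and control. arXiv:2606.10192, 2026.

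[12] A. Spiridonoff, A. Olshevsky and I. C. Paschalidis. Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions. arXiv:1811.03982, 2018.

[13] B. Swenson, R. Murray and S. Kar. On best-response dynamics in potential games. *SIAM Journal on Control and Optimization* 56, 2018.

[14] I. Panageas, N. Patris, S. Skoulakis and V. Cevher. Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387, 2023.

[15] J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

[16] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics* 49, 1948.

[17] A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8, 2004.

[18] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society* 1, 1969.

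[19] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[20] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development* 17, 1973.
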